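# Sharp Hölder Exponents for Minimal Time Functions with $q$-Convex Constant Dynamics in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the least time $T(x)$ needed to reach a closed set $S$ in a Hilbert space with velocities in a bounded closed convex set $F$, $0\in\operatorname{int}F$. We work in a tube $\{0<T<R\}$, under a reach condition that is necessary for Fréchet differentiability there. Let $F$ be uniformly convex of power type $q\ge2$, and let $S$ be of class $\mathcal C^{1,\beta}$ with nonconvexity of order $m\in[1+\beta,q]$. We prove that $DT$ is locally Hölder continuous with exponent $\theta_0$, where
$$1+\frac1{\theta_0}=\frac qm\Big(1+\frac1\beta\Big).$$
If $F$ is also of class $\mathcal C^{1,\alpha}$, then $DT$ and the $F$-projection have the exponents $\theta=\max\{\alpha,\theta_0\}$ and $(1+\theta)/q$. In dimension at least three and for $m\le2$, both exponents are optimal for every choice of the parameters.

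## 1. Introduction

Throughout, $H$ is a real Hilbert space, the target $S\subset H$ is nonempty and closed, and the velocity set $F\subset H$ is closed, convex and bounded, with the origin in its interior. Writing $\rho$ for the gauge of $F$, we consider the minimal time function and the $F$-projection,
$$T(x)=\inf_{s\in S}\rho(s-x),\qquad \Pi(x)=\{s\in S:\rho(s-x)=T(x)\}.$$
Our question is how much of the smoothness of $S$ and $F$ passes to $T$ in a tube $U_R=\{0<T<R\}$.

Colombo and Wolenski [8, Theorems 5.7 and 5.14] treated a proximally smooth target and a strongly convex velocity set. They showed that, in a small tube, $T$ is $\mathcal C^1$ if one of the two sets is $\mathcal C^1$, and $\Pi$ is locally Lipschitz if one of them is $\mathcal C^{1,1}$. The $\mathcal C^{1,1}$ regularity of $T$ follows. If the normal is only $\beta$-Hölder, their argument gives the exponent $1/(2-\beta)$ for $\Pi$ and $\beta/(2-\beta)$ for $DT$. Hölder results of this type, under local curvature conditions, are due to Goncharov and Pereira [9, 10].

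Much is known when the smoothness comes from $F$. Proximal smoothness relative to a uniformly convex and smooth norm is studied in [1, 3]. Björnestål [4] and Ivanov [11] estimate projections through the moduli of convexity and smoothness of the ball. Following Caffarelli and Crandall [5], Lê and Tapia-García [13] showed that, in uniformly convex and uniformly smooth spaces, the derivative of a differentiable solution of the eikonal equation inherits the modulus of continuity of the derivative of the norm. For smooth gauges of positive curvature in finite dimensions, see [12, 14].

This paper determines the contribution of the target. We allow $F$ to have corners and points of zero curvature. Proximal smoothness of $S$ is replaced by a reach condition without which $T$ cannot be Fréchet differentiable on $U_R$. Suppose that $F$ is uniformly convex of power type $q$, and that $S$ is of class $\mathcal C^{1,\beta}$ and rises above its tangent hyperplanes by at most $O(\|s'-s\|^m)$, where $1+\beta\le m\le q$. Theorem 4.2 shows that $DT$ is locally Hölder with exponent
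$$\theta_0=\frac{m\beta}{q(1+\beta)-m\beta}.\tag{1}$$
In the setting of [8] one has $q=m=2$, so that $\theta_0=\beta$ in place of $\beta/(2-\beta)$.

When $m<q$, formula (1) predicts that $T$ can be less regular than the target. Theorem 5.1 shows that this happens. In dimension at least three and for $m\le2$, the best exponent for velocity sets of class $\mathcal C^{1,\alpha}$ is exactly $\max\{\alpha,\theta_0\}$. The new results are part (c) of Theorem 4.2 and Theorem 5.1. The other statements adapt known arguments to our hypotheses, and we indicate their sources.

Section 2 fixes the terminology, and Section 3 discusses the reach condition. Section 4 contains the regularity theorem and shows that no loss occurs in the plane. The examples are constructed in Section 5.

## 2. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. Hölder exponents $\alpha,\beta$ lie in $(0,1]$.

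### 2.1. Gauges and subgradients

Let $\sigma(\xi)=\max_{v\in F}\langle\xi,v\rangle$ and $\|F\|=\sup_{v\in F}\|v\|$. The functions $\rho,\sigma,T$ are Lipschitz, $T\le Cd_S$, and
$$T(x)\le\rho(y-x)+T(y)\qquad\forall x,y\in H.\tag{2}$$
For $v\in\operatorname{bdry}F$, the subdifferential $\partial\rho(v)$ consists of those $\xi$ with $\sigma(\xi)=\langle\xi,v\rangle=1$. Such a $\xi$ lies in the normal cone $N_F(v)$ and satisfies $\|\xi\|\ge1/\|F\|$.

We write $\partial_p$ and $N_S^p$ for the proximal subdifferential and normal cone. The set $\partial_pT(x)$ is nonempty for a dense set of $x$ [6, Theorem 1.3.1]. We also use two facts from [8, Theorems 3.1 and 3.3], valid for $x\notin S$:

- every Fréchet or proximal subgradient $\zeta$ of $T$ at $x$ satisfies $\sigma(-\zeta)=1$;
- $\partial_pT(x)\subseteq N_S^p(s)$ for every $s\in\Pi(x)$.

**Lemma 2.1.** *Suppose that $e(x,y):=T(x+y)-T(x)-\langle\zeta(x),y\rangle$ satisfies $|e(x,y)|\le C\|y\|^{1+\alpha}$ for $x$ near $\bar x$ and $y$ near $0$. Then $\zeta=DT$ is $\alpha$-Hölder near $\bar x$.*

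**Proof.** With $y=x_2-x_1$, one has
$$\langle\zeta(x_1)-\zeta(x_2),b\rangle=e(x_2,b)-e(x_1,y+b)+e(x_1,y).$$
Take the supremum over $\|b\|=\|y\|$. □

### 2.2. Convexity of the dynamics

**Definition 2.2.** Let $q\ge2$. The set $F$ is *$q$-convex*, with constant $\gamma>0$, if
$$\langle\xi,v-w\rangle\ge\gamma\|\xi\|\,\|v-w\|^q\qquad\forall v,w\in F,\ \xi\in N_F(v).\tag{3}$$
The set $S$ is *$\varphi$-proximally smooth* if $\langle\zeta,s'-s\rangle\le\varphi\|\zeta\|\|s'-s\|^2$ for all $s,s'\in S$ and $\zeta\in N_S^p(s)$.

For $q=2$ these are the hypotheses of [8], in the one-sided form used in the proof of Theorem 5.6 there.

**Lemma 2.3.** *Let $F$ be $q$-convex and $c_0=2^{1-q}\gamma/\|F\|$. For $a,b>0$ and $v,w\in\operatorname{bdry}F$,*
$$\rho(av+bw)\le a+b-c_0\min\{a,b\}\|v-w\|^q.$$

**Proof.** Write $av+bw=\rho(av+bw)e$ with $e\in\operatorname{bdry}F$, and take $\xi\in\partial\rho(e)$. Then
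$$a+b-\rho(av+bw)=a\langle\xi,e-v\rangle+b\langle\xi,e-w\rangle.$$
Apply (3) to both terms, and use $\|e-v\|^q+\|e-w\|^q\ge2^{1-q}\|v-w\|^q$. □

### 2.3. Smooth targets

We say that $S$ is of class $\mathcal C^1$, or $\mathcal C^{1,\beta}$, near $\bar s\in\operatorname{bdry}S$ if it coincides there with $\{f\le0\}$, where $f$ is of that class and $Df(\bar s)\ne0$. The outer unit normal is $n=Df/\|Df\|$. Such a target has *order $m$* near $\bar s$ if
$$\langle n(s),s'-s\rangle\le C\|s'-s\|^m\quad\text{for all } s\in\operatorname{bdry}S,\ s'\in S\text{ near }\bar s.\tag{4}$$
By Taylor's formula, every $\mathcal C^{1,\beta}$ target has order $1+\beta$. A proximally smooth one has order $2$, because its Fréchet normals are proximal [8, Proposition 5.3]. A convex one has every order.

**Lemma 2.4.** *Let $S$ be of class $\mathcal C^1$ near $\bar s$.*

(a) *For $s\in\operatorname{bdry}S$ and $\langle n(s),b\rangle\le0$, one has $d_S(s+b)=o(\|b\|)$ as $(s,b)\to(\bar s,0)$. In the $\mathcal C^{1,\beta}$ case the bound is $C\|b\|^{1+\beta}$.*

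(b) *If $x\notin S$, $\bar s\in\Pi(x)$ and $v=(\bar s-x)/T(x)$, then $-n(\bar s)\in N_F(v)$.*

**Proof.** (a) Near $\bar s$, the function $f$ decreases at a fixed positive rate in the direction $-n(\bar s)$. Hence $d_S\le C\max\{f,0\}$ there. Now expand $f(s+b)$ about $s$.

(b) For $w\in\operatorname{int}F$ and small $h>0$, the point $\bar s+h(w-v)$ is interior to $x+T(x)F$, so $f$ is positive at it. Thus $\langle n(\bar s),w-v\rangle\ge0$. □

## 3. The reach condition

**Definition 3.1.** Let $0<R<\infty$. The target has *$F$-reach at least $R$* if
$$\inf\{\rho(x-z):T(z)\ge R\}=R-T(x)\qquad\forall x\in U_R.\tag{5}$$

The inequality "$\ge$" always holds, by (2). Geometrically, (5) says that for $0<t<T(x)<R$ the set $x+tF$ lies in a translate of $RF$ whose interior misses $S$. For the Euclidean ball the condition appears in [7]. It is a bounded-radius form of Vlasov's almost convexity [17], and the next proof follows his idea.

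**Proposition 3.2.** *If $T$ is Fréchet differentiable on $U_R$, then $S$ has $F$-reach at least $R$.*

**Proof.** Fix $x\in U_R$ and $0<\lambda<1$, and consider the nonempty closed set
$$Z=\{z:\ \lambda\rho(x-z)\le T(z)-T(x),\ T(z)\le R\}.$$
Ekeland's principle gives $z\in Z$ with $T(z')\le T(z)+\|z'-z\|/(2\|F\|)$ for all $z'\in Z$.

Suppose $T(z)<R$. Then $z\in U_R$, and some $v\in F$ satisfies $\langle DT(z),v\rangle=-1$. Hence $T(z-hv)=T(z)+h+o(h)$, and $z-hv\in Z$ for small $h>0$. This contradicts the choice of $z$. Therefore $T(z)=R$ and $\rho(x-z)\le(R-T(x))/\lambda$. Let $\lambda\to1$. □

The hypotheses of [8] imply (5). The radius below is the one familiar from the theory of weakly and strongly convex sets [16, 1].

**Proposition 3.3.** *Let $S$ be $\varphi$-proximally smooth, and let $F$ be $2$-convex with constant $\gamma$. If $\varphi R\le\gamma$, then $S$ has $F$-reach at least $R$.*

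**Proof.** By density and continuity, it suffices to verify (5) at points $x\in U_R$ admitting some $\zeta\in\partial_pT(x)$. Put $t=T(x)$, and choose $v\in F$ with $\langle\zeta,v\rangle=-1$, so that $-\zeta\in N_F(v)$.

Take $x+t_jv_j\in S$ with $v_j\in\operatorname{bdry}F$ and $t_j\to t$. For small $h>0$,
$$t_j-h\ge T(x+hv_j)\ge t+h\langle\zeta,v_j\rangle-Ch^2.$$
Thus $\limsup\langle\zeta,v_j\rangle\le-1$, and (3) gives $v_j\to v$. Consequently $s=x+tv\in\Pi(x)$ and $\zeta\in N_S^p(s)$.

Set $z=s-Rv$, and suppose that $z+Rw\in S$ for some $w\in\operatorname{int}F$. Proximal smoothness gives
$$\langle\zeta,w-v\rangle\le\gamma\|\zeta\|\|w-v\|^2.$$
This contradicts (3), applied to $v$ and to $v+(1+\delta)(w-v)$, which lies in $F$ for small $\delta>0$. So $T(z)\ge R$, while $\rho(x-z)=R-t$. □

For uniformly smooth $F$ of power type, condition (5) is also sufficient, even if $F$ has flat faces. The proof is the two-sided comparison with cones used in [5, 13].

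**Proposition 3.4.** *Suppose $\rho$ is Fréchet differentiable off the origin and $D\rho$ is $\alpha$-Hölder on $\operatorname{bdry}F$. Then $T\in\mathcal C^{1,\alpha}_{\rm loc}(U_R)$ if and only if $S$ has $F$-reach at least $R$.*

**Proof.** Necessity is Proposition 3.2. Conversely, let $x\in U_R$, and let $s_j$ and $z_j$ be minimizing sequences for $T(x)$ and for (5). By (2),
$$R-\rho(x-z_j+y)\le T(x+y)\le\rho(s_j-x-y).\tag{6}$$
Let $\zeta'$ and $\zeta$ be weak cluster points of $-D\rho(x-z_j)$ and $-D\rho(s_j-x)$. Expanding (6) and passing to the limit gives, for small $y$,
$$\langle\zeta',y\rangle-C\|y\|^{1+\alpha}\le T(x+y)-T(x)\le\langle\zeta,y\rangle+C\|y\|^{1+\alpha},$$
locally uniformly in $x$. This forces $\zeta=\zeta'$, and Lemma 2.1 applies. □

## 4. Results for $q$-convex $F$

### 4.1. The $F$-projection

Inequality (8) below measures the time lost by starting with a wrong velocity. It is a variant of Mather's crossing lemma [15].

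**Proposition 4.1.** *Let $F$ be $q$-convex, and let $S$ have $F$-reach at least $R$. For $x\in U_R$, the set $\Pi(x)$ is a single point $x+T(x)v(x)$, and*
$$T(\Pi(x)-\tau v(x))=\tau\qquad(0\le\tau\le R).\tag{7}$$
*For all $a>0$ and $w\in\operatorname{bdry}F$,*
$$T(x)+c_0\min\{a,R-T(x)\}\|v(x)-w\|^q\le a+T(x+aw).\tag{8}$$
*The maps $v$ and $\Pi$ are locally $1/q$-Hölder on $U_R$.*

**Proof.** Put $t=T(x)$. Choose $v_j,w_l\in\operatorname{bdry}F$, $a_j\to t$ and $b_l\to R-t$ such that $x+a_jv_j\in S$ and $T(x-b_lw_l)\ge R$. Then $R\le\rho(a_jv_j+b_lw_l)$, so Lemma 2.3 gives $\|v_j-w_l\|\to0$ as $j,l\to\infty$.

The two sequences therefore have a common limit $v$, which does not depend on the minimizing sequence $(v_j)$. Hence $\Pi(x)=\{x+tv\}$, and $z=x-(R-t)v$ satisfies $T(z)\ge R$. Together with (2), this proves (7). It also gives
$$R\le\rho\big((R-t)v+aw\big)+T(x+aw),$$
and (8) follows from Lemma 2.3.

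Finally, apply (8) at $x_2$ with $a=T(x_1)$ and $w=v(x_1)$. This yields, locally, $\|v(x_2)-v(x_1)\|^q\le C\|x_2-x_1\|$. □

### 4.2. Hölder continuity of the gradient

**Theorem 4.2.** *Let $F$ be $q$-convex, and let $S$ have $F$-reach at least $R$. Let $\bar x\in U_R$, $\bar s=\Pi(\bar x)$ and $\bar v=v(\bar x)$.*

(a) *If $\rho$ is $\mathcal C^1$ near $\bar v$, or $S$ is $\mathcal C^1$ near $\bar s$, then $T$ is $\mathcal C^1$ near $\bar x$. Its gradient is, respectively,*
$$\zeta(x)=-D\rho(v(x))\qquad\text{or}\qquad\zeta(x)=\frac{n(\Pi(x))}{\sigma(-n(\Pi(x)))}.\tag{9}$$

(b) *If $\rho$ is $\mathcal C^{1,\alpha}$ near $\bar v$, then $DT$ and $\Pi$ are Hölder near $\bar x$, with exponents $\alpha$ and $(1+\alpha)/q$.*

(c) *If $S$ is $\mathcal C^{1,\beta}$ and has order $m\in[1+\beta,q]$ near $\bar s$, then $DT$ and $\Pi$ are Hölder near $\bar x$, with exponents $\theta_0$ and $(1+\theta_0)/q$, where $\theta_0$ is given by (1).*

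Note that $1+1/\theta_0=(q/m)(1+1/\beta)$, so $\theta_0\le\beta$. The value $m=1+\beta$ is always available in (c), and it gives $\theta_0=\beta/(q-\beta)$.

**Proof.** Define $\zeta$ by the appropriate formula in (9). It is continuous near $\bar x$, by Proposition 4.1. For $x_1,x_2$ near $\bar x$, write $y=x_2-x_1$, and let $t_i,s_i,v_i,\zeta_i$ be the values of $T,\Pi,v,\zeta$ at $x_i$. In both cases $-\zeta_i\in\partial\rho(v_i)$, in the second by Lemma 2.4(b). Thus
$$\langle\zeta_i,v_i\rangle=-1\le\langle\zeta_i,w\rangle\qquad\forall w\in F.\tag{10}$$

We first claim that
$$t_2-t_1-\langle\zeta_1,y\rangle+c\|v_2-v_1\|^q\le\mathcal E.\tag{11}$$
Here $\mathcal E=o(\|y\|)$ as $x_1,x_2\to\bar x$ in case (a). In the other cases $\mathcal E=C\|y\|^{1+\kappa}$, with $\kappa=\alpha$ in (b) and $\kappa=\beta$ in (c).

If $\rho$ is smooth, apply (8) at $x_2$ with $a=\rho(t_1v_1-y)$ and $w=(t_1v_1-y)/a$. Then $x_2+aw=s_1$, $a\le t_1+\langle\zeta_1,y\rangle+\mathcal E$, and $\|w-v_1\|\le C\|y\|$. Since $q\ge2$, (11) follows.

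If $S$ is smooth, apply (8) at $x_2$ with $a=t_1+\langle\zeta_1,y\rangle$ and $w=v_1$. Then $x_2+aw=s_1+b$, where $b=y+\langle\zeta_1,y\rangle v_1$ is orthogonal to $\zeta_1$. Lemma 2.4(a) gives $T(s_1+b)\le\mathcal E$, which proves (11).

Ad (a). By (11) and the same inequality with the indices exchanged,
$$\langle\zeta_2,y\rangle-o(\|y\|)\le t_2-t_1\le\langle\zeta_1,y\rangle+o(\|y\|).$$
Hence $DT(\bar x)=\zeta(\bar x)$. The hypothesis of (a) persists at nearby points, so $DT=\zeta$ near $\bar x$.

In cases (b) and (c), adding the two versions of (11) gives
$$\|v_2-v_1\|^q\le C\big(\|\zeta_2-\zeta_1\|\,\|y\|+\|y\|^{1+\kappa}\big).\tag{12}$$
Also,
$$\|s_2-s_1\|\le C(\|y\|+\|v_2-v_1\|).\tag{13}$$
The assertions on $\Pi$ therefore follow from those on $DT$.

Ad (b). By (7), inequality (6) holds with $s_j=\Pi(x)$ and $z_j=\Pi(x)-Rv(x)$. Expand both sides and apply Lemma 2.1.

Ad (c). Put $n_i=n(s_i)$ and $d=\|n_2-n_1\|$. Since $\|\zeta_2-\zeta_1\|\le Cd$, it suffices to prove $d\le C\|y\|^{\theta_0}$. We may assume $d>0$. By (10), and by (11) with the indices exchanged,
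$$\langle\zeta_2,s_2-s_1\rangle=\langle\zeta_2,y+t_2v_2-t_1v_1\rangle\le\langle\zeta_2,y\rangle-t_2+t_1\le C\|y\|^{1+\beta}.\tag{14}$$

We now test (4) at $s_2$ against a point near $s_1$, as in the usual proof that the gradient of a smooth convex function is cocoercive. For small $h>0$, let $b=h(n_2-n_1)/d$. Then
$$\|b\|=h,\qquad\langle n_1,b\rangle=-hd/2,\qquad\langle n_2,b\rangle=hd/2.$$
By Lemma 2.4(a), there is $s'\in S$ with $\|s_1+b-s'\|\le Ch^{1+\beta}$. Using (4), (13), (14) and $m\ge1+\beta$, we obtain
$$\begin{aligned}\frac{hd}2&=\langle n_2,s'-s_2\rangle+\langle n_2,s_2-s_1\rangle+\langle n_2,s_1+b-s'\rangle\\&\le C_1\big(h^{1+\beta}+\|y\|^{1+\beta}+\|v_2-v_1\|^m\big),\end{aligned}$$
with $C_1$ independent of $h,x_1,x_2$. As $d\to0$ when $x_1,x_2\to\bar x$, we may choose $h^\beta=d/(4C_1)$. This gives
$$d^{1+1/\beta}\le C\big(\|y\|^{1+\beta}+\|v_2-v_1\|^m\big).\tag{15}$$

If $d\le\|y\|^\beta$, we are done. Otherwise $\|y\|^{1+\beta}\le d\|y\|\le1$. Then (12), (15) and $m\le q$ yield $d^{1+1/\beta}\le C(d\|y\|)^{m/q}$. Raising this to the power $q/m$ gives $d^{1+1/\theta_0}\le Cd\|y\|$, which is the required bound. □

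### 4.3. Two special cases

Proposition 3.3 and Theorem 4.2, with $q=m=2$, give the following form of [8, Theorems 5.7 and 5.14].

**Corollary 4.3.** *Let $S$ be $\varphi$-proximally smooth, let $F$ be $2$-convex with constant $\gamma$, and put $U=\{x\notin S:\varphi T(x)<\gamma\}$. If $\rho$ is $\mathcal C^1$ off the origin, or $S$ is $\mathcal C^1$ near each boundary point, then $T\in\mathcal C^1(U)$. If the same hypothesis holds with $\mathcal C^{1,\beta}_{\rm loc}$ in place of $\mathcal C^1$, then $T\in\mathcal C^{1,\beta}_{\rm loc}(U)$ and $\Pi$ is locally $(1+\beta)/2$-Hölder on $U$.*

The tube cannot be enlarged. Take for $F$ the ball of radius $1/(2\gamma)$ and for $S$ the complement of the open ball of radius $1/(2\varphi)$, both centered at $0$. Then $T(0)=\gamma/\varphi$, and $T$ is not differentiable at $0$.

For convex bodies $S$, the Lipschitz assertion of the next result is contained in [2, Lemma 4.1].

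**Proposition 4.4.** *Let $H=\mathbb R^2$, and assume the hypotheses of Theorem 4.2(a). Then $\Pi$ is Lipschitz near $\bar x$. In particular, $DT$ is $\beta$-Hölder near $\bar x$ if $S$ is $\mathcal C^{1,\beta}$ near $\bar s$.*

**Proof.** Fix $0<\tau_1<T(\bar x)<\tau_2<R$, and let $\bar\zeta=DT(\bar x)$. By (7) and Theorem 4.2(a), the segment $\bar s-[\tau_1,\tau_2]\bar v$ has a convex neighborhood on which $T$ is $\mathcal C^1$ and $\|DT-\bar\zeta\|\le\|\bar\zeta\|/2$.

For $x_1,x_2$ near $\bar x$, put $\Delta(\tau)=(s_2-\tau v_2)-(s_1-\tau v_1)$. By (7) and the mean value theorem, $|\langle\bar\zeta,\Delta\rangle|\le\|\bar\zeta\|\|\Delta\|/2$ on $[\tau_1,\tau_2]$. Hence $\|\Delta\|\le2|\langle e,\Delta\rangle|$ there, where $e$ is a unit vector orthogonal to $\bar\zeta$.

If $\Delta$ vanishes in this interval, then $s_1=s_2$ by uniqueness of projections. Otherwise the affine function $\langle e,\Delta\rangle$ keeps its sign, so
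$$\|\Delta(\tau_1)\|+\|\Delta(\tau_2)\|\le C\|\Delta(t_1)\|\le C\|x_2-x_1\|.$$
Since $\Delta$ is affine, the same bound holds for $\Delta(0)=s_2-s_1$. The last assertion follows from (9). □

## 5. Examples

**Theorem 5.1.** *Let $\dim H\ge3$, $\alpha,\beta\in(0,1]$ and $1+\beta\le m\le2\le q$. Put $\theta=\max\{\alpha,\theta_0\}$. There exist $R>0$, a $q$-convex set $F$ with $\rho\in\mathcal C^{1,\alpha}_{\rm loc}(H\setminus\{0\})$, and a target $S$ of class $\mathcal C^{1,\beta}$, order $m$ and $F$-reach at least $R$, with the following property. For some $\bar x\in U_R$ and $c>0$, there are points $x_k^+\ne x_k^-$ tending to $\bar x$ such that*
$$\begin{aligned}\|DT(x_k^+)-DT(x_k^-)\|&\ge c\|x_k^+-x_k^-\|^\theta,\\ \|\Pi(x_k^+)-\Pi(x_k^-)\|&\ge c\|x_k^+-x_k^-\|^{(1+\theta)/q}.\end{aligned}$$

The target will carry a sequence of small saddles, each facing an almost straight segment in $\operatorname{bdry}F$. The level sets of $T$ slide along this segment in opposite directions on the two sides of the axis of the saddle. Points with different normals are thereby brought close together.

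**Proof.** If $\alpha>\beta$, replace $\beta$ by $\alpha$ and $m$ by $\max\{m,1+\alpha\}$. This strengthens the requirements on $S$ and leaves $\theta$ unchanged. We may therefore assume $\theta_0\le\theta\le\beta$. Until the last paragraph we work in $\mathbb R^3=\mathbb R\times\mathbb R^2$.

*Step 1: scales and profiles.* For $0<\lambda<1$, set
$$P=\lambda^{q\theta/(1+\theta)},\quad\eta=P^{1/\theta},\quad h=P^{1/\beta},\quad N=h/\eta,\quad\varepsilon=\lambda^{q-1}.$$
The inequality $\theta\ge\theta_0$ says exactly that $Ph\le\lambda^m$. Since $Ph=h^{1+\beta}$, $m\ge1+\beta$ and $\theta\le\beta$, we get
$$P\eta=\lambda^q,\qquad\lambda^qN=Ph\le\lambda^m,\qquad\eta\le h\le\lambda,\qquad\varepsilon N\le P.\tag{16}$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Fix also a smooth, even, positive function $e$, equal to $1$ on $[-1,1]$ and to $\exp(-|\tau|)$ for $|\tau|\ge2$. With $\ell=2+\log N$ and $j(\tau)=e(\tau)\chi(\tau/\ell)$, define
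$$\Phi(y)=\int_0^y\Big(j(\tau)-\tfrac12j(\tau-4\ell)-\tfrac12j(\tau+4\ell)\Big)d\tau.$$
Then $\Phi(y)=y$ on $[-1,1]$, and $\Phi=0$ outside $[-6\ell,6\ell]$. The three terms have nonoverlapping supports, and $|j'|\le C\min\{e,\ j+1/N\}$. Hence, with $C$ independent of $N$,
$$|\Phi|+|\Phi'|+|\Phi''|\le C,\qquad\int(|\Phi''|+\Phi'^2)\le C,\qquad|\Phi''|\le C\Big(|\Phi'|+\frac1N\Big).\tag{17}$$

Let $\psi(y)=y\chi(y/N)$, so that $|\psi|\le2N$, $|\psi'|\le C$ and $|\psi''|\le C/N$. Fix $\Gamma\ge2$, independent of $N$, with $\sup|\Phi|\sup|\psi''|\le(\Gamma-1)/N$. Write $[\tau]=\max\{-1,\min\{1,\tau\}\}$, and define $G$ by
$$G(0)=0,\qquad G'(y)=2\Gamma\,[y/(2N)].$$
Thus $G''=\Gamma/N$ for $|y|<2N$, and $G''=0$ for $|y|>2N$.

For $k\ge1$, let $a_k=2^{-k}$, let $I_k$ be the closed interval with endpoints $7a_k/8$ and $9a_k/8$, and let $Q_k=I_k\times I_k$. Choose numbers $\lambda_k$ with
$$\lambda_{k+1}\le\lambda_k/2,\qquad\lambda_k\ell_k+P_k\le\delta a_k,$$
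where $\delta>0$ is small in terms of the exponents. The constants below do not depend on $k$ or $\delta$. We omit the index $k$ when it is fixed, and use the coordinates
$$y_1=(z_1-a_k)/\lambda,\qquad y_2=(z_2-a_k)/\eta.$$
The argument of $\Phi$ is always $y_1$, and that of $\psi$ and $G$ is $y_2$.

The following observation will be used three times.

$(*)$ *Let $0<\kappa\le1$, $0<d_k\le|I_k|$ and $d_{k+1}\le d_k/2$. Let $f_k\ge0$ vanish outside $I_k$, with $f_k\le Cd_k^{\kappa-1}$ and $\int f_k\le Cd_k^\kappa$. Then a primitive of $\sum f_k$ is $\kappa$-Hölder.*

Indeed, $\int_Jf_k\le C|J|^\kappa$ for every interval $J$. At most two of the $I_k$ meet $J$ without lying in it. Over those lying in $J$, the sum of the $d_k^\kappa$ is dominated by a geometric series and is at most $C|J|^\kappa$.

*Step 2: the target.* Define $g_1,g_2\in\mathcal C^1(\mathbb R)$ by $g_i(0)=0$ and
$$g_1'=a_k,\qquad g_2'=a_k+PG'\qquad\text{on }I_k.$$
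Let $g_i'$ be affine between consecutive intervals $I_k$, zero on $(-\infty,0]$, and constant to the right of $I_1$. For small $\delta$, the slopes on the gaps lie between $0$ and $2$, so both functions are convex. Put
$$w_k=\lambda^q\Phi\psi,\qquad u(z)=g_1(z_1)+g_2(z_2)+\sum_kw_k(z),\qquad S=\{(x_0,z):x_0\ge u(z)\}.$$
The support of $w_k$ lies within $C\delta a_k$ of the center of $Q_k$. On $Q_k$,
$$Du=(a_k,a_k)+\big(\varepsilon\Phi'\psi,\ P(\Phi\psi'+G')\big).\tag{18}$$
By (16), the last vector has norm at most $CP\le a_k/4$.

From (16) and (17) we have $\|Dw_k\|\le CP=Ch^\beta$. The three second derivatives of $w_k$ are bounded by $CPh/\lambda^2$, $CP/\lambda$ and $CP/h$, hence by $Ch^{\beta-1}$. The $Dw_k$ are therefore uniformly $\beta$-Hölder, and their supports are disjoint. Also, $g_1'$ is Lipschitz, and $g_2'$ is $\beta$-Hölder by $(*)$ with $d_k=h_k$. So $u$ is of class $\mathcal C^{1,\beta}$, with bounded gradient.

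To check the order of $S$, let $c_k(z_2)=\lambda^qG(y_2)$. For $|y_2|<2N$, the Hessian of $\Phi\psi+G$ in a direction $(b_1,b_2)$ is at least
$$\Phi''\psi\,b_1^2+2\Phi'\psi'\,b_1b_2+b_2^2/N\ \ge\ -CN(|\Phi''|+\Phi'^2)\,b_1^2.$$
For $|y_2|>2N$ it vanishes. Since $\lambda^qN\le\lambda^m$, the $\mathcal C^{1,1}$ function $w_k+c_k(z_2)+\Theta_k(z_1)$ is convex if
$$\Theta_k''=C\lambda^{m-2}(|\Phi''|+\Phi'^2),\qquad\Theta_k(0)=\Theta_k'(0)=0.$$
The functions $g_1$ and $g_2-\sum c_k$ are convex as well. Hence $u+\Theta(z_1)$ is convex, where $\Theta=\sum\Theta_k$. By (17) and $(*)$ with $d_k=\lambda_k$, the derivative $\Theta'$ is $(m-1)$-Hölder. Consequently
$$u(z')\ge u(z)+\langle Du(z),z'-z\rangle-C\|z'-z\|^m,$$
which gives (4).

*Step 3: the dynamics.* Let $A=\{0,a_1,a_2,\dots\}$. Define convex functions $K_1,K_2$ on $\mathbb R$ by $K_i(0)=K_i'(0)=0$ and
$$K_2''=d_A^{\,1/\theta-1},\qquad K_1''=K_2''+\sum_k\frac{\lambda_k}{\varepsilon_k}\mathbf 1_{\{|p-a_k|\le\varepsilon_k\}},$$
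where $K_2''\equiv1$ if $\theta=1$. On bounded sets,
$$c|p-p'|^{1/\theta}\le|K_i'(p)-K_i'(p')|\le C|p-p'|^{1/(q-1)}.\tag{19}$$
The upper bound follows from $(*)$ with $d_k=\varepsilon_k$. The lower bound holds because every interval $J$ contains an open interval of length $|J|/8$ that misses $A$.

Let $K(p)=K_1(p_1)+K_2(p_2)$, and let $L\ge0$ be its convex conjugate, so that $DL=(DK)^{-1}$ and $L(0)=0$. By (19), on bounded sets $DL$ is $\theta$-Hölder and
$$L(b')-L(b)-\langle DL(b),b'-b\rangle\ge c\|b'-b\|^q.\tag{20}$$
Put $V=DK\circ Du$ and $M=2+\sup L\circ V$. Let $\Psi(\tau)=(1+\tau^2)/2$ for $|\tau|\le1$, and $\Psi(\tau)=|\tau|$ otherwise. Define
$$E(v_0,v')=\Psi(v_0)+L(-v'),\qquad F=\{E\le M\}.$$
This set is compact and convex, with $0$ in its interior. On its boundary, $D\rho(v)=DE(v)/\langle DE(v),v\rangle$, and the denominator is at least $M-1/2$. Thus $\rho$ is $\mathcal C^{1,\theta}_{\rm loc}$, hence $\mathcal C^{1,\alpha}_{\rm loc}$, off the origin.

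We verify (3). For $v\in\operatorname{bdry}F$ and $w\in F$,
$$\langle DE(v),v-w\rangle=B_\Psi+B_L+(M-E(w)),$$
where $B_\Psi,B_L\ge0$ are the first order Taylor remainders at $v$ of the two terms of $E$. By (20), $B_L\ge c\|v'-w'\|^q$.

If $v_0,w_0$ are both at least $1/2$, or both at most $-1/2$, then
$$\tfrac12|v_0-w_0|\le|\Psi(v_0)-\Psi(w_0)|\le M-E(w)+C\|v'-w'\|.$$
Otherwise a fixed proportion of the interval between $v_0$ and $w_0$ lies in $(-1,1)$, and so $B_\Psi\ge c|v_0-w_0|^2$. All these quantities are bounded and $q\ge2$. In either case, therefore, $\langle DE(v),v-w\rangle\ge c\|v-w\|^q$. As $DE$ is bounded on $F$, the set $F$ is $q$-convex.

*Step 4: the reach.* Let $\omega(p)=\theta|p|^{1/\theta}\operatorname{sign}p$. For $|p|\le a_k/4$,
$$K_2'(a_k+p)=K_2'(a_k)+\omega(p),\qquad K_1'(a_k+p)=K_1'(a_k)+\omega(p)+\lambda[p/\varepsilon].$$
By (18), on $Q_k$ we thus have $V=DK(a_k,a_k)+(\lambda V_1,\eta V_2)$, where
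$$V_1=[\Phi'\psi]+\mu\,\omega(\Phi'\psi/N),\qquad V_2=\omega(\Phi\psi'+G').\tag{21}$$
Here $\mu=(\varepsilon N)^{1/\theta}/\lambda\le\eta/\lambda\le1$, by (16).

The functions $V_1,V_2$ are bounded and Lipschitz in $y$, uniformly in $k$. For the terms containing $\omega$, this follows from Step 1, since $\omega$ is Lipschitz on bounded sets. For $[\Phi'\psi]$, only the region $|\Phi'\psi|<1$ matters. There $|\Phi'\psi'|\le C$, and the last inequality in (17) gives
$$|\Phi''\psi|\le C(|\Phi'\psi|+|\psi|/N)\le3C.$$
We can therefore fix $R\in(0,1/2]$ such that, for $0\le t\le R$, the map $X_t(z)=z+tV(z)$ is injective on each $Q_k$.

Let $X_t^0$ be the map obtained in the same way when all the $w_k$ are deleted from $u$. In each coordinate it is the identity plus a continuous nondecreasing function of that coordinate. So it is a homeomorphism of $\mathbb R^2$ with a $1$-Lipschitz inverse. The map $(X_t^0)^{-1}\circ X_t$ fixes every point outside the supports of the $w_k$, and it moves points of $\operatorname{supp}w_k$ by at most $C\lambda_k$. For small $\delta$, it thus maps each $Q_k$ injectively into itself. Hence $X_t$ is injective on $\mathbb R^2$.

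Put
$$\hat s(z)=(u(z),z),\qquad\hat v(z)=\big(M-L(V(z)),-V(z)\big).$$
Then $\hat v(z)\in\operatorname{bdry}F$ and $DE(\hat v(z))=(1,-Du(z))$. So $\hat v(z)$ is the unique point of $F$ with outer normal $-n(\hat s(z))$. Projections exist by compactness. By Lemma 2.4(b), every $x$ with $T(x)=t>0$ has the form $\hat s(z)-t\hat v(z)$, and its last two coordinates are then $X_t(z)$.

Conversely, fix $z$ and $0<t\le R$. Since $u$ is Lipschitz, $T$ takes every nonnegative value on the line $\mathbb R\times\{X_t(z)\}$. By injectivity of $X_t$, a point of this line where $T=t$ must be $\hat s(z)-t\hat v(z)$. We conclude that
$$T\big(\hat s(z)-t\hat v(z)\big)=t\qquad(z\in\mathbb R^2,\ 0\le t\le R).\tag{22}$$
Every point of $U_R$ lies on one of these segments, so (5) holds.

*Step 5: the lower bounds.* Fix $0<t<R$, and allow the constants to depend on $t$. Put $b=t(1+\mu\,\omega(1/N))$, so that $t\le b\le1$. Let $z^\pm\in Q_k$ have the coordinates $y=(\mp b,\pm1)$, and set
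$$x_k^\pm=\hat s(z^\pm)-t\hat v(z^\pm).$$
These points tend to $\bar x=\hat s(0)-t\hat v(0)\in U_R$. At $z^\pm$ we have
$$\Phi=\mp b,\qquad\Phi'=\psi'=1,\qquad\psi=\pm1,\qquad G'=\pm\Gamma/N.$$
By (21), $y_1+tV_1=0$ at both points. Hence $\|X_t(z^+)-X_t(z^-)\|\le C\eta$.

The set $\{T\le t\}=S-tF$ is the epigraph of a function whose Lipschitz constant is at most that of $u$. By (22), the points $x_k^\pm$ lie on its boundary. It follows that
$$\|x_k^+-x_k^-\|\le C\eta.\tag{23}$$
On the other hand,
$$\|\Pi(x_k^+)-\Pi(x_k^-)\|\ge2b\lambda\ge2t\,\eta^{(1+\theta)/q}.\tag{24}$$

By (18), the second components of $Du(z^+)$ and $Du(z^-)$ differ by $2P|\Gamma/N-b|$. If $\theta=\beta$, then $N=1$ and this is at least $2P$. If $\theta<\beta$, then $N_k\to\infty$ and it is at least $tP$ for large $k$. By (9), $DT(x_k^\pm)$ is a multiple of $(-1,Du(z^\pm))$, with a factor between two positive constants. So, for large $k$,
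$$\|DT(x_k^+)-DT(x_k^-)\|\ge c\|Du(z^+)-Du(z^-)\|\ge cP=c\,\eta^\theta.$$
Together with (23) and (24), this proves the theorem in $\mathbb R^3$.

For $H=\mathbb R^3\oplus H'$, take the target $S\times H'$ and the velocity set $\{(v,v''):E(v)+\|v''\|^2\le M\}$. Step 3 applies with $L(-v')+\|v''\|^2$ in place of $L(-v')$. The new velocity set projects onto $F$, so the minimal time does not depend on the variable in $H'$, and the optimal velocities are $(\hat v(z),0)$. All the conclusions are preserved. □

**Remark.** Take $\beta=1$, $m=2$, $q>2$ and $\alpha\le1/(q-1)$. The target in Theorem 5.1 is then proximally smooth and of class $\mathcal C^{1,1}$, and $T$ is $\mathcal C^1$ in a tube. Yet the best local Hölder exponent of $DT$ is $1/(q-1)$. Thus, in dimension at least three, strong convexity of $F$ cannot be weakened to any other power type if $\mathcal C^{1,1}$ regularity is to pass from $S$ to $T$.
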